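\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Optimal dictionaries generated by linear systems]{A Complete Characterization of Least Squares Optimal Dictionaries Generated by Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sheriff and Chatterjee characterized the dictionaries with prescribed lengths that represent a random vector at the least average $\ell_2$ cost. We extend their theorem to dictionaries $(B,AB,A^2B,\ldots)$ generated by a linear system, where the columns of $B$ have prescribed lengths and $\norm A\le\rho<1$. Their theorem is the case $\rho=0$. For every $\rho<1$, and with an optional state penalty, we characterize all optimal systems and construct one in polynomial time. For a single input and no state penalty we also allow a separate bound on each singular value of $A$, and we show that under a norm bound the dynamical structure raises the optimal cost by at most the sharp factor $1+e/2$. For $\rho=1$ and a finite horizon it does not raise the cost at all.
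\end{abstract}

\maketitle

\section{Introduction}

Suppose that $V$ is uniformly distributed on the unit circle and is to be represented by vectors of squared lengths $1,\frac12,\frac14,\ldots$. If their directions are free, we can place the first vector on one axis and all others on the second. This is a tight frame, and the sum of the squared coefficients has mean $1$. Now require the vectors to be $b,Ab,A^2b,\ldots$, with $\norm b=1$ and $\norm A^2\le\frac12$. Their frame operator satisfies $W=AWA^\top+bb^\top$, which forces its eigenvalues to obey $\lambda_2\le\lambda_1/2$ and $\lambda_1+\lambda_2\le2$. The least mean cost becomes $9/8$, attained by a scaled quarter turn. Thus the best dictionary need not come from a system with the permitted gain.

The distinction matters in control. Steering
\begin{equation}\label{eq:system}
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0,
\end{equation}
to a target amounts to representing that target by the columns of $B,AB,A^2B,\ldots$, and the sum of the squared coefficients is the control energy. This motivated the work of Sheriff and Chatterjee \cite{SC16,SCframe,SC}. Their main result \cite[Theorem 2.3]{SC} describes all optimal dictionaries with prescribed lengths, for any distribution of finite variance. It lets every vector be oriented independently, so it solves the design problem for \eqref{eq:system} when $A=0$, and gives a lower bound otherwise.

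The closest other work concerns adding vectors of prescribed or bounded lengths to a given frame. For costs that depend only on the resulting spectrum, this was solved by Massey, Ruiz and Stojanoff \cite{MRS}, Fickus, Marks and Poteet \cite{FMP}, and Kleywegt, Milz, Singh and Xie \cite{KMSX}. There the initial frame operator is data, whereas for us it is $AWA^\top$ and depends on the solution. In control, lower bounds on the energy are given in \cite{PZB,Ols}, and actuators are optimized for a fixed $A$ in \cite{TZ}. Geometric decay of Gramian eigenvalues, as in the example, is a familiar effect of low displacement rank \cite{BT}. We know of no earlier exact solution of the joint problem in $(A,B)$.

Our results are the following.
\begin{itemize}
\item For every $\rho<1$, any input lengths and any covariance, we characterize all optimal systems with $\norm A\le\rho$ and compute one in polynomial time. Time-varying systems do no better on long-run average.
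\item For equal lengths the minimum energy has a closed form.
\item For one input it has a closed form even when each singular value of $A$ has its own bound.
\item For one input and $\norm A\le\rho$, it is at most $1+e/2$ times the lower bound from \cite{SC}, and this constant is sharp.
\item For $\rho=1$ and a finite horizon, that lower bound is attained for any number of inputs.
\end{itemize}
The first result rests on the generalized Schur--Horn theorem of \cite{FMP}, which we apply at a fixed point. The last rests on Landau's theorem on Toeplitz matrices \cite{Lan}. The third and fourth need two inequalities proved here, Lemmas \ref{lem:rearr} and \ref{lem:hardy}.

Section \ref{sec:problem} contains the problem, its solution and the algorithm. Section \ref{sec:tools} collects the tools. The main results are proved in Section \ref{sec:main} and the auxiliary ones in Section \ref{sec:aux}.

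\subsection*{Notation}
All matrices are real, and $\norm\cdot$ is the Euclidean or operator norm. Eigenvalues $\lambda_i(X)$ of a symmetric matrix and singular values $s_i(A)$ are listed in non-increasing order. We write $\preceq$ for the semidefinite order and $x_+=\max\{x,0\}$. Scalar functions act entrywise on vectors and spectrally on symmetric matrices. For $X\succeq0$ with pseudo-inverse $X^+$, put $Q_X(v)=v^\top X^+v$ if $v\in\image X$ and $Q_X(v)=\infty$ otherwise. For $x,y\in\R^m$ and $0\le k<m$, put
\[
G_k(x,y)=\sum_{i=1}^{m-k}(x_{i+k}-y_i)_+ .
\]

\section{The optimal system problem and its solution}\label{sec:problem}

Let $V$ be a random vector in $\R^n$ with mean $\mu$ and covariance $\Sigma\ne0$, whose nonzero eigenvalues are $\sigma_1\ge\dots\ge\sigma_m$. Fix $K\ge1$ and $\alpha_1\ge\dots\ge\alpha_K>0$, and put $\tau_k=\sum_{j>k}\alpha_j$, so that $\tau_k=0$ for $k\ge K$. A pair $(A,B)\in\R^{n\times n}\times\R^{n\times K}$ is \emph{admissible} if $\norm A\le\rho$ and the columns of $B$ satisfy $\norm{b_j}^2=\alpha_j$.

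Given a state penalty $\kappa\ge0$, let $E_T(v)$ be the minimum of
\[
\sum_{t=0}^{T-1}\bigl(\norm{u(t)}^2+\kappa\norm{x(t)}^2\bigr)
\]
over the trajectories of \eqref{eq:system} with $x(T)=v$, or $\infty$ if there are none. Put $E(v)=\inf_TE_T(v)$. As in \cite{SC}, targets are measured from a centre $c$ of our choice. The problem is
\begin{equation}\label{eq:problem}
\text{minimize}\quad\EE[E(V-c)]\quad\text{over }c\in\R^n\text{ and admissible }(A,B).
\end{equation}
For $\rho=0$ we have $E(v)=\min\{\norm u^2:Bu=v\}$, and \eqref{eq:problem} is exactly the problem of \cite{SC}.

\subsection{The general solution}
Let $0\le\rho<1$, and put
\[
q=\rho^2,\qquad\varphi(x)=\frac{x}{1+\kappa x},\qquad f(x)=q\varphi(x).
\]
The \emph{Gramian} of $(A,B)$ is the unique solution $W\succeq0$ of
\begin{equation}\label{eq:riccati}
W=A\varphi(W)A^\top+BB^\top;
\end{equation}
see Lemma \ref{lem:gramian}. For $\kappa=0$ it is the frame operator of the columns of $B,AB,A^2B,\ldots$. With the convention $1/0=\infty$, define
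\begin{gather*}
F(\lambda)=\sum_{i=1}^m\frac{\sigma_i}{\lambda_i},\\
\Lambda=\bigl\{\lambda_1\ge\dots\ge\lambda_m\ge0:\ G_k(\lambda,f(\lambda))\le\tau_k\text{ for }0\le k<m\bigr\}.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $0\le\rho<1$ and $\kappa\ge0$. If $\rho=0$, assume that $K\ge m$.
\begin{enumerate}
\item[(i)] The set $\Lambda$ is compact and convex, and $F$ has a unique minimizer $\lambda^*$ on it. The optimal value of \eqref{eq:problem} is $p^*=F(\lambda^*)<\infty$, and it is attained with $A$ equal to $\rho$ times an orthogonal matrix.
\item[(ii)] A centre $c$ and an admissible pair with Gramian $W$ are optimal if and only if
\begin{equation}\label{eq:char}
c=\mu\qquad\text{and}\qquad W=\sum_{i=1}^m\lambda_i^*u_iu_i^\top
\end{equation}
for some orthonormal vectors $u_i$ with $\Sigma u_i=\sigma_iu_i$. In that case $\image\Sigma$ contains the columns of $B$, and $A$ maps it into itself and multiplies lengths in it by $\rho$.
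\item[(iii)] Let \eqref{eq:system} use an arbitrary admissible pair $(A_t,B_t)$ at each time $t$, and put $J_T=\inf_c\EE[E_T(V-c)]$. Then
\[
\liminf_{N\to\infty}\ \inf_{s\ge0}\ \frac1N\sum_{T=s+1}^{s+N}J_T\ \ge\ p^*.
\]
\item[(iv)] Given $\lambda^*$, Algorithm \ref{alg} returns an optimal system in a number of operations polynomial in $n$ and $K$. For $\rho>0$ and $0<\varepsilon<1$, it finds from the data a system of cost at most $(1+\varepsilon)p^*$ in a number of operations polynomial in $n$, $K$ and $\log\frac{1+\kappa\tau_0}{q(1-q)\varepsilon}$.
\end{enumerate}
\end{theorem}

The operations counted are real arithmetic, comparisons, square roots and symmetric eigendecompositions.

\begin{remark}
For $\rho=0$ the constraints read $\sum_{i>k}\lambda_i\le\tau_k$, and the one with $k=0$ is tight at $\lambda^*$. They then say that $\lambda^*$ majorizes $\alpha$. This recovers \cite[Theorem 2.3]{SC}, where the same minimizer is written in terms of a dual quadratic program.
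\end{remark}

\begin{algorithm}\label{alg}
The input is $\mu,\Sigma,\alpha,\rho,\kappa$.
\begin{enumerate}
\item Find orthonormal $u_i$ with $\Sigma u_i=\sigma_iu_i$, and use them to identify $\image\Sigma$ with $\R^m$.
\item Find an exact or approximate minimizer $\lambda\in\Lambda$ of $F$. Increase $\lambda_1$ until $G_0(\lambda,f(\lambda))=\tau_0$.
\item Put $X_0=\diag f(\lambda)$. For $k=1,\dots,m$, use (T2) below to find $z_k$ such that $X_k=X_{k-1}+z_kz_k^\top$ has the eigenvalues $\lambda_i$ for $i\le k$ and $\min\{\lambda_i,f(\lambda_{i-k})\}$ for $i>k$.
\item Use (T1) below to write $X_m-X_0=B_0B_0^\top$, with columns of squared lengths $\alpha_j$. Find an orthogonal $O$ with $OX_mO^\top=\diag\lambda$.
\item Return $c=\mu$, $B=OB_0$ and $A=\rho O$, extended by $\rho I$ on $\ker\Sigma$.
\end{enumerate}
\end{algorithm}

In the rest of this section $\kappa=0$.

\subsection{Inputs of equal length}
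Let $\mathcal C=\{z\in\R^m:z_{i+K}\le z_i\text{ for }i\le m-K\}$. Given positive vectors $w,\omega\in\R^m$, put $g_i=\sigma_i/(w_i\omega_i)$, and let $\hat g$ minimize $\sum_i\omega_i(g_i-z_i)^2$ over $z\in\mathcal C$. This is an isotonic regression on each residue class modulo $K$, computed in $O(m)$ operations by pooling adjacent violators \cite{BBBB}. The next two results use the formulas
\begin{equation}\label{eq:closed}
\lambda_i^*=\frac{\tau_0\,w_i\sqrt{\hat g_i}}{\sum_j\omega_j\sqrt{\hat g_j}},\qquad
p^*=\frac1{\tau_0}\Bigl(\sum_{j=1}^m\omega_j\sqrt{\hat g_j}\Bigr)^2 .
\end{equation}

\begin{corollary}\label{cor:equal}
If $0<\rho<1$ and $\alpha_1=\dots=\alpha_K$, then \eqref{eq:closed} holds with $w_i=q^{\lfloor(i-1)/K\rfloor}$ and $\omega_i=(1-q)w_i$.
\end{corollary}

For example, let $V$ be uniform on the unit sphere, $n=KL$ and $\alpha_j=1$. Then $g$ increases along each residue class and $\hat g$ is constant, so
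\[
\lambda_i^*=\frac{q^{\lfloor(i-1)/K\rfloor}}{1-q^L},\qquad
p^*=\frac{(1-q^L)^2}{L(1-q)q^{L-1}} .
\]
This Gramian is produced by $K$ separate cyclic shift registers of length $L$ and gain $\rho$, each driven at one node.

\subsection{One input and arbitrary singular values}
A norm bound treats all directions alike. With one input we can also prescribe how much each singular direction must be damped.

\begin{theorem}\label{thm:singular}
Let $K=1$ and $1>\rho_1\ge\dots\ge\rho_n>0$, and put $q_i=\rho_i^2$. In \eqref{eq:problem}, replace $\norm A\le\rho$ by the conditions $s_i(A)\le\rho_i$ for all $i$. Define $\lambda^*$ and $p^*$ by \eqref{eq:closed} with
\[
w_i=q_1\cdots q_{i-1},\qquad\omega_i=(1-q_i)w_i .
\]
Then the optimal value is $p^*$, and it is attained with $s_i(A)=\rho_i$ for all $i$. A feasible triple $(c,A,B)$ is optimal if and only if it satisfies \eqref{eq:char}.
\end{theorem}

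\begin{remark}
This solution amounts to replacing $f(\lambda_i)$ by $q_i\lambda_i$ in $\Lambda$. That rule fails for two inputs. Take $\Sigma=I_5$, $\alpha=(1,1)$ and $(q_i)=(q,q,q^2,q^2,q^2)$. The rule gives $\lambda_5\le q^3\lambda_1\le2q^3/(1-q)$, hence a cost of at least $(1-q)/(2q^3)$. But two open shift registers, of lengths $3$ and $2$ and gains $\sqrt q$ and $q$, have the Gramian $\diag(1,q,q^2,1,q^2)$ and cost $O(q^{-2})$ as $q\to0$. We leave open the case of several inputs with unequal $\rho_i$.
\end{remark}

\subsection{Comparison with freely oriented dictionaries}
For a non-increasing summable sequence $\beta$ of at least $m$ positive numbers, put
\[
P(\beta)=\Bigl\{\lambda_1\ge\dots\ge\lambda_m\ge0:\ \sum_{i>k}\lambda_i\le\sum_{i>k}\beta_i\text{ for }0\le k<m\Bigr\},
\]
and let $p^\circ(\beta)$ be the minimum of $F$ on $P(\beta)$. For finite $\beta$ this is the optimal cost in \cite{SC} for the squared lengths $\beta_i$. For infinite $\beta$ it is the limit of those costs under truncation.

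\begin{theorem}\label{thm:price}
Let $K=1$, $0<\rho<1$ and $\beta_i=\alpha_1q^{i-1}$ for $i\ge1$. The optimal value of \eqref{eq:problem} satisfies
\[
p^\circ(\beta)\le p^*\le\Bigl(1+\frac e2\Bigr)p^\circ(\beta).
\]
No smaller constant is valid for all $n$, $\Sigma$ and $\rho$.
\end{theorem}

\begin{theorem}\label{thm:lossless}
Let $\rho=1$ and $KT\ge m$, and let $\beta$ list each $\alpha_j$ exactly $T$ times. Every frame operator of $KT$ vectors with squared lengths $\beta_i$ is also the frame operator of $(B,AB,\dots,A^{T-1}B)$ for an admissible pair with $A$ orthogonal. The minimum of $\EE[E_T(V-c)]$ over $c$ and admissible pairs equals $p^\circ(\beta)$.
\end{theorem}

Theorem \ref{thm:lossless} comes with no algorithm, because Landau's theorem is not constructive. For $0<\rho<1$ we do not determine the exact optimum at a fixed horizon. However, an optimal system of Theorem \ref{thm:main} is within a factor $(1-\varepsilon)^{-1}$ of it once $q^T\lambda_1^*/\lambda_m^*\le\varepsilon<1$. Indeed, Lemma \ref{lem:gramian} then gives $W_T\succeq(1-\varepsilon)W$.

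\section{Mathematical tools and auxiliary results}\label{sec:tools}

\subsection{Known results}
We use the following facts.
\begin{enumerate}
\item[(T1)] \cite[Theorem 1]{FMP} Let $\lambda,\eta\in\R^d$ and $\alpha$ be nonnegative and non-increasing. Then $\lambda$ is the spectrum of some $X+BB^\top$, where $X$ is symmetric with spectrum $\eta$ and $\norm{b_j}^2=\alpha_j$, if and only if $\lambda_i\ge\eta_i$ for all $i$, $\sum_i(\lambda_i-\eta_i)=\tau_0$, and $G_k(\lambda,\eta)\le\tau_k$ for $0\le k<d$.

The case $\eta=0$ is the Schur--Horn theorem: $M\succeq0$ equals such a $BB^\top$ if and only if $\tr M=\tau_0$ and $\sum_{i>k}\lambda_i(M)\le\tau_k$ for all $k$. In that case $B$ can be found in polynomially many operations \cite{DHST}, \cite[Algorithm 3]{SC}.

\item[(T2)] \cite[\S4.3]{HJ} If $X$ is symmetric with spectrum $\eta\in\R^d$, the spectra $\lambda$ of the matrices $X+zz^\top$ are exactly those with $\lambda_1\ge\eta_1\ge\lambda_2\ge\dots\ge\lambda_d\ge\eta_d$. To find $z$ in an eigenbasis of $X$, cancel the values common to the two lists and set the corresponding coordinates to zero. The others satisfy $z_i^2=-\prod_j(\eta_i-\lambda_j)/\prod_{j\ne i}(\eta_i-\eta_j)$, with products over the remaining values.

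\item[(T3)] \cite[\S3.3]{HJ2} For square matrices, $s_i(AY)\le\norm As_i(Y)$ and $\prod_{i\le j}s_i(AY)\le\prod_{i\le j}s_i(A)s_i(Y)$.

\item[(T4)] \cite{The} For symmetric $X,Y$ we have $\tr XY\le\sum_i\lambda_i(X)\lambda_i(Y)$. Equality holds if and only if one orthonormal basis diagonalizes both matrices with both diagonals non-increasing.

\item[(T5)] \cite{Lan} Every list of $T$ real numbers is the spectrum of a real symmetric $T\times T$ Toeplitz matrix.
\end{enumerate}

\subsection{Gramians and their spectra}

\begin{lemma}\label{lem:gramian}
Put $W_0=0$ and $W_{t+1}=A\varphi(W_t)A^\top+BB^\top$. Then $E_T=Q_{W_T}$, and this remains true when $A$ and $B$ depend on $t$. If they are constant and $\norm A\le\rho<1$, then \eqref{eq:riccati} has a unique solution $W\succeq0$, the matrices $W_T$ increase to $W$, $\norm{W-W_T}\le q^T\norm W$, and $E=Q_W$.
\end{lemma}

The next lemma is the alignment step of \cite{SC}, in the form that we need.

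\begin{lemma}\label{lem:trace}
For $W\succeq0$ and $c\in\R^n$ we have $\EE[Q_W(V-c)]\ge F(\lambda_1(W),\dots,\lambda_m(W))$. If $\rank W=m$, equality holds if and only if $c=\mu$ and $W=\sum_{i\le m}\lambda_i(W)u_iu_i^\top$ for orthonormal $u_i$ with $\Sigma u_i=\sigma_iu_i$.
\end{lemma}

\begin{proposition}\label{prop:spectra}
Let $0\le\rho<1$.
\begin{enumerate}
\item[(a)] Let $(A,B)$ be admissible, $Y\succeq0$ and $X=A\varphi(Y)A^\top+BB^\top$. If $x$ and $y$ list the $m$ largest eigenvalues of $X$ and $Y$, then $G_k(x,f(y))\le\tau_k$ for $0\le k<m$.
\item[(b)] If $\lambda\in\Lambda$ and $G_0(\lambda,f(\lambda))=\tau_0$, then steps 3--5 of Algorithm \ref{alg} can be carried out. They return an admissible pair with Gramian $\sum_i\lambda_iu_iu_i^\top$.
\end{enumerate}
\end{proposition}

\subsection{An auxiliary optimization problem}
The following is a standard consequence of the theory of isotonic regression \cite{BBBB}.

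\begin{lemma}\label{lem:iso}
Among positive $\lambda\in\R^m$ with $(\lambda_i/w_i)_i\in\mathcal C$ and $\sum_i\omega_i\lambda_i/w_i\le\tau_0$, the function $F$ has a unique minimizer. The minimizer and the minimum are given by \eqref{eq:closed}.
\end{lemma}

\subsection{Two inequalities}
The first replaces mixed additive and multiplicative constraints by linear ones.

\begin{lemma}\label{lem:rearr}
Let $q_1,\dots,q_m\in(0,1)$ and $w_i=q_1\cdots q_{i-1}$. Suppose that $\lambda_1\ge\eta_1\ge\dots\ge\lambda_m\ge\eta_m\ge0$, that $\lambda_m>0$, and that $\prod_{i\le j}\eta_i\le\prod_{i\le j}q_i\lambda_i$ for all $j\le m$. Then $\nu_i=w_i\max_{j\ge i}\lambda_j/w_j$ satisfies
\[
\nu_i\ge\lambda_i,\qquad\nu_{i+1}\le q_i\nu_i,\qquad
\sum_{i=1}^m(1-q_i)\nu_i\le\sum_{i=1}^m(\lambda_i-\eta_i).
\]
\end{lemma}

The second supplies the constant in Theorem \ref{thm:price}.

\begin{lemma}\label{lem:hardy}
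Let $0<q<1$, $w_i=q^{i-1}$ and $\beta_i=(1-q)w_i$ for $i\ge1$. For every positive $\lambda\in P(\beta)$ and $k\le m$,
\[
\sum_{i=1}^k\frac{1-w_i^2}{\lambda_i}\ \ge\ \frac2e\sum_{i=1}^k\frac{(1-w_i)^2}{\beta_i}.
\]
\end{lemma}

\section{Proofs of the main results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{The convex program.} Since $f$ is concave, $(x,y)\mapsto G_k(x,f(y))$ is jointly convex and continuous. So $\Lambda$ is closed and convex. Since $x-f(x)\ge(1-q)x$, its points satisfy $\sum_i\lambda_i\le R$, where $R=\tau_0/(1-q)$.

The set $\Lambda$ contains a positive vector. For $\rho=0$ take $(\alpha_1,\dots,\alpha_m)$. For $\rho>0$ put $\theta=q/(1+\kappa\tau_0)$ and $\ell_i=(\tau_0/4)(\theta/2)^{i-1}$. Then
\begin{equation}\label{eq:box}
\textstyle\prod_i[\ell_i,2\ell_i]\subset\Lambda .
\end{equation}
Indeed, on this box $\sum_i\lambda_i\le\tau_0$ and $\lambda_{i+1}\le\theta\lambda_i\le f(\lambda_i)$, so $G_0\le\tau_0$ and $G_k=0$ for $k\ge1$.

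The function $F$ is lower semicontinuous, and strictly convex where finite. Hence it has a unique minimizer $\lambda^*$, which is positive. Increasing $\lambda_1$ lowers $F$, preserves the ordering, and does not increase $G_k(\lambda,f(\lambda))$ for $k\ge1$. Therefore
\begin{equation}\label{eq:tight}
\sum_{i=1}^m\bigl(\lambda_i^*-f(\lambda_i^*)\bigr)=\tau_0 .
\end{equation}

\emph{Parts (i) and (ii).} Let $W$ be the Gramian of an admissible pair. By Proposition \ref{prop:spectra}(a) with $X=Y=W$, its $m$ largest eigenvalues form a point $\lambda\in\Lambda$. By Lemmas \ref{lem:gramian} and \ref{lem:trace}, the cost is at least $F(\lambda)\ge F(\lambda^*)$, and it equals $F(\lambda^*)$ under \eqref{eq:char}. By \eqref{eq:tight} and Proposition \ref{prop:spectra}(b), some admissible pair with $A$ equal to $\rho$ times an orthogonal matrix has the Gramian in \eqref{eq:char}. This proves (i) and sufficiency in (ii).

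Conversely, optimality forces $\lambda=\lambda^*$. Taking traces in \eqref{eq:riccati} gives
\[
\tau_0=\tr W-\tr A\varphi(W)A^\top\ \ge\ \sum_{i=1}^n\bigl(\lambda_i(W)-f(\lambda_i(W))\bigr).
\]
The first $m$ terms already sum to $\tau_0$, so $\lambda_i(W)=0$ for $i>m$. The equality case of Lemma \ref{lem:trace} now gives \eqref{eq:char}. Moreover, the last display is an equality, that is, $\sum_i\varphi(\lambda_i^*)u_i^\top(qI-A^\top A)u_i=0$. As $qI-A^\top A\succeq0$, we get $A^\top Au_i=qu_i$ for all $i\le m$. Finally, both terms on the right of \eqref{eq:riccati} have their image in $\image W=\image\Sigma$. This gives the remaining assertions.

\emph{Part (iii).} Let $\lambda^t$ list the $m$ largest eigenvalues of $W_t$. Then $J_t\ge F(\lambda^t)$, and $\tr W_t\le R$ by induction. For any sequence $s=s_N$ put
\[
a_N=\frac1N\sum_{t=s+1}^{s+N}\lambda^t,\qquad a_N'=\frac1N\sum_{t=s}^{s+N-1}\lambda^t .
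\]
Proposition \ref{prop:spectra}(a) and joint convexity give $G_k(a_N,f(a_N'))\le\tau_k$. Since $a_N-a_N'\to0$, every limit point of the bounded sequence $(a_N)$ lies in $\Lambda$. Thus $\liminf F(a_N)\ge p^*$. By convexity of $F$, the average of the $J_t$ is at least $F(a_N)$.

\emph{Part (iv).} Steps 1 and 3--5 take polynomially many operations by (T1) and (T2). Raising $\lambda_1$ means solving an equation of degree at most two; it keeps $\lambda$ in $\Lambda$ and does not increase $F$. The output has cost $F(\lambda)$.

It remains to minimize $F$. The convex set $\Lambda\cap\{F\le F(\ell)\}$ lies in a ball of radius $R$ and, by \eqref{eq:box}, contains a ball of radius $\ell_m/2$. On this set $F\le F(\ell)\le(R/\ell_m)p^*$, because $p^*\ge\sum_i\sigma_i/R$. Subgradients of $F$ and of the constraints are explicit. Hence the ellipsoid method \cite[\S5.2]{BN} returns a feasible point with $F\le(1+\varepsilon)p^*$ in $O(m^2\log(R/(\ell_m\varepsilon)))$ iterations. Since $R/\ell_m=4(2/\theta)^{m-1}/(1-q)$, the claim follows. \qed

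\subsection{Proof of Corollary \ref{cor:equal}}
Let $\Lambda'$ consist of the positive vectors, ordered or not, with $\lambda_{i+K}\le q\lambda_i$ and $(1-q)\sum_i\lambda_i\le\tau_0$. It contains the positive points of $\Lambda$, since $\tau_K=0$. By Lemma \ref{lem:iso}, it suffices to show that the minimizer $\lambda$ of $F$ on $\Lambda'$ belongs to $\Lambda$.

An interval $(qx,x]$ contains at most one entry of $\lambda$ from each residue class of indices, hence at most $K$ entries. So the non-increasing rearrangement of $\lambda$ lies in $\Lambda'$ as well. Rearranging does not increase $F$, and uniqueness shows that $\lambda$ is non-increasing.

For $x>0$ the indices $i$ with $q\lambda_i\le x<\lambda_i$ are consecutive, and their number $\xi(x)$ is at most $K$. Exactly $(\xi(x)-k)_+$ indices satisfy $q\lambda_i\le x<\lambda_{i+k}$. Hence
\[
G_k(\lambda,q\lambda)=\int_0^\infty(\xi-k)_+\,dx\le\Bigl(1-\frac kK\Bigr)_+\int_0^\infty\xi\,dx\le\Bigl(1-\frac kK\Bigr)_+\tau_0=\tau_k,
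\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:singular}}
By Lemma \ref{lem:iso}, $\lambda^*$ is the unique minimizer of $F$ among positive $\nu$ with
\begin{equation}\label{eq:linear}
\nu_{i+1}\le q_i\nu_i,\qquad\sum_i(1-q_i)\nu_i\le\tau_0 .
\end{equation}
By \eqref{eq:closed}, the last constraint is tight at $\lambda^*$.

Take a feasible triple $(c,A,b)$ of finite cost. Let $\lambda_i$ and $\eta_i$ be the eigenvalues of its Gramian $W$ and of $AWA^\top=W-bb^\top$. Then $\lambda_m>0$ by Lemma \ref{lem:trace}, and $\sum_{i\le n}(\lambda_i-\eta_i)=\tau_0$. The other hypotheses of Lemma \ref{lem:rearr} follow from (T2) and from (T3) applied to $AW^{1/2}$. The resulting vector $\nu$ satisfies \eqref{eq:linear}, so
\[
\EE[E(V-c)]\ge F(\lambda_1,\dots,\lambda_m)\ge F(\nu)\ge p^*.
\]
If equality holds throughout, then $\lambda_i=\nu_i=\lambda_i^*$ for $i\le m$, and Lemma \ref{lem:rearr} gives $\sum_{i\le m}(\lambda_i-\eta_i)\ge\tau_0$. For $i>m$ we therefore have $\lambda_i=\eta_i\le q_1\lambda_i$, so $\lambda_i=0$. Lemma \ref{lem:trace} gives \eqref{eq:char}. The same lemma shows that \eqref{eq:char} implies that the cost is $p^*$.

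For attainment, let $W$ be as in \eqref{eq:char}. The numbers $q_i\lambda_i^*$ interlace the $\lambda_i^*$. By (T2) and an orthogonal change of basis in $\image\Sigma$, we can write
\[
W=\sum_{i\le m}q_i\lambda_i^*v_iv_i^\top+bb^\top
\]
with orthonormal $v_i$. Taking traces gives $\norm b^2=\tau_0$. Extend $(u_i)$ and $(v_i)$ to orthonormal bases of $\R^n$, and put $A=\sum_{i\le n}\rho_iv_iu_i^\top$. Then $W=AWA^\top+bb^\top$. \qed

\subsection{Proof of Theorem \ref{thm:price}}
Put $h=1-q$, $\gamma=2/e$ and $w_i=q^{i-1}$. By scaling we may assume $\alpha_1=h$. Then $\beta_i=hw_i$, $\sum_{i>k}\beta_i=q^k$, and
\[
\Lambda=\Bigl\{\nu\ge0:\ \nu_{i+1}\le q\nu_i,\ \sum_i\nu_i\le1\Bigr\}.
\]
Each $\nu\in\Lambda$ has $\sum_{i>k}\nu_i\le q^k$. So $\Lambda\subset P(\beta)$ and $p^\circ(\beta)\le p^*$.

\emph{The upper bound.} Let $\lambda$ minimize $F$ on $P(\beta)$, and put
\[
S=\sum_{i\le m}w_i\sqrt{\sigma_i},\qquad\nu_i=\frac{w_i\sqrt{\sigma_i}}S+\frac{\beta_i}\gamma .
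\]
Then $\nu/(1+1/\gamma)\in\Lambda$. The inequality $1/(x+y)\le t^2/x+(1-t)^2/y$, with $t=w_i$, gives
\[
F(\nu)\le S^2+\gamma\sum_i\frac{\sigma_i(1-w_i)^2}{\beta_i}.
\]
The first term is at most $\sum_i\sigma_iw_i^2/\lambda_i$, by Cauchy--Schwarz and $\sum_i\lambda_i\le1$. For the second, multiply the inequality of Lemma \ref{lem:hardy} by $\sigma_k-\sigma_{k+1}$, with $\sigma_{m+1}=0$, and sum over $k$. This bounds it by $\sum_i\sigma_i(1-w_i^2)/\lambda_i$. Hence $F(\nu)\le F(\lambda)$, and $p^*\le(1+1/\gamma)p^\circ(\beta)$.

\emph{Sharpness.} Fix an integer $L\ge2$, take $h=1/L$, and let $n=m\to\infty$. Put $Y=1/(h\beta_m)$, $\sigma_1=\gamma^2Y$ and $\sigma_2=\dots=\sigma_m=1$.

For positive $\nu\in\Lambda$ and $i<j$ we have $\nu_i/\nu_j\ge\beta_i/\beta_j\ge1$. Since $x+1/x$ increases on $[1,\infty)$, expanding the products shows that
\[
\Bigl(\sum_{i=2}^m\nu_i\Bigr)\Bigl(\sum_{i=2}^m\frac1{\nu_i}\Bigr)\ge\Bigl(\sum_{i=2}^m\beta_i\Bigr)\Bigl(\sum_{i=2}^m\frac1{\beta_i}\Bigr)=(q+o(1))Y .
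\]
Together with $\sum_i\nu_i\le1$ and Cauchy--Schwarz, this yields $p^*\ge((\gamma+\sqrt q)^2+o(1))Y$.

On the other hand, define
\[
\lambda_i=\begin{cases}q^{m/4}\beta_i,&2\le i\le m/2,\\ \beta_i,&m/2<i\le m-L,\\ q^{m-L}/L,&m-L<i\le m,\end{cases}
\qquad\lambda_1=1-\sum_{i=2}^m\lambda_i=1-o(1).
\]
Then $\sum_{i>k}\lambda_i\le q^k$ for all $k$; for $k=m-L+l$ with $l\ge0$ this is Bernoulli's inequality $1-lh\le q^l$. Sorting $\lambda$ increases neither these sums nor $F$. In $F(\lambda)$ the three ranges contribute $O(q^{-3m/4})=o(Y)$, at most $q^LY$, and $q^{L-1}Y$, respectively. Therefore
\[
\liminf_{m\to\infty}\frac{p^*}{p^\circ(\beta)}\ge\frac{(\gamma+\sqrt q)^2}{\gamma^2+q^L+q^{L-1}} .
\]
As $L\to\infty$, the right side tends to $(\gamma+1)^2/(\gamma^2+\gamma)=1+e/2$. \qed

\subsection{Proof of Theorem \ref{thm:lossless}}
Let $S$ be the given frame operator. Pad its nonzero eigenvalues with zeros to a list $\lambda_1\ge\dots\ge\lambda_{KT}$, and cut the list into $K$ consecutive groups of size $T$. Let $a_j$ be the mean of the $j$th group. In a fixed orthonormal eigenbasis of $S$, let $H_j$ be the span of the vectors belonging to the nonzero entries of that group, and let $S_j$ be the part of $S$ on $H_j$. Applying (T1) at the indices $kT$ gives
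\begin{equation}\label{eq:groups}
\sum_ja_j=\tau_0,\qquad\sum_{j>k}a_j\le\tau_k .
\end{equation}

By (T5), the $j$th group is the spectrum of a symmetric Toeplitz matrix $\Gamma_j\succeq0$, whose diagonal entries equal $a_j$. Since $\Gamma_j$ and $S_j$ have the same nonzero eigenvalues, there is a matrix $D_j=(v_{j,0},\dots,v_{j,T-1})$ with columns in $H_j$ such that $D_j^\top D_j=\Gamma_j$ and $D_jD_j^\top=S_j$. Its first $T-1$ columns have the same Gram matrix as its last $T-1$ columns. Hence some orthogonal map of $H_j$ sends $v_{j,t}$ to $v_{j,t+1}$ for all $t<T-1$. Let $A$ be the direct sum of these maps and the identity on $\ker S$.

The vectors $v_{j,0}$ are orthogonal and have squared lengths $a_j$. By \eqref{eq:groups} and (T1), $\sum_jv_{j,0}v_{j,0}^\top=BB^\top$ with $\norm{b_j}^2=\alpha_j$. Then $W_T=\sum_jD_jD_j^\top=S$. Choosing for $S$ the frame operator of an optimal free dictionary, and $c=\mu$, gives the cost $p^\circ(\beta)$.

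Conversely, any admissible pair has $\norm{A^tb_j}^2\le\alpha_j$. By (T1), the $m$ largest eigenvalues of $W_T$ form a point of $P(\beta)$. Lemma \ref{lem:trace} gives the lower bound. \qed

\section{Proofs of the auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:gramian}}
We have $Q_{DD^\top}(v)=\min\{\norm z^2:Dz=v\}$. Also $Q_X+\kappa\norm\cdot^2=Q_{\varphi(X)}$, because $1/\varphi(x)=1/x+\kappa$. Starting from $E_0=Q_0$, induction gives
\[
E_{t+1}(v)=\min\bigl\{Q_{\varphi(W_t)}(x)+\norm u^2:Ax+Bu=v\bigr\}=Q_{W_{t+1}}(v),
\]
where we took $D=(A\varphi(W_t)^{1/2},\,B)$.

The function $\varphi$ is operator monotone and satisfies $\varphi(x+\delta)\le\varphi(x)+\delta$ for $\delta\ge0$. So for $X,Y\succeq0$, the relation $X\preceq Y+\delta I$ implies $A\varphi(X)A^\top\preceq A\varphi(Y)A^\top+q\delta I$. The recursion is therefore monotone, and a $q$-contraction in the operator norm. This proves the assertions on $W$. The images of the $W_T$ increase and eventually equal $\image W$, so $Q_{W_T}$ decreases pointwise to $Q_W$. \qed

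\subsection{Proof of Lemma \ref{lem:trace}}
We may assume that the expectation is finite. Then $V-c\in\image W$ almost surely, so $\image W$ contains $\mu-c$ and $\image\Sigma$. The expectation equals $\tr(\Sigma W^+)+Q_W(\mu-c)$. On $\image W$ the non-increasing eigenvalues of $-W^+$ are $-1/\lambda_i(W)$. Both assertions follow by applying (T4) on this space to $\Sigma$ and $-W^+$. \qed

\subsection{Proof of Proposition \ref{prop:spectra}}
For (a), (T3) gives $\lambda_i(A\varphi(Y)A^\top)\le f(\lambda_i(Y))$. Insert this in (T1) and discard the terms with $i+k>m$.

For (b) we build a chain of interlacing spectra, as in the eigenstep method of \cite{FMP}. Put $\eta_i=f(\lambda_i)$ for $i\ge1$ and $\eta_i=\infty$ for $i\le0$. The spectrum required of $X_k$ is $\lambda_i^{(k)}=\min\{\lambda_i,\eta_{i-k}\}$. We have $\lambda^{(0)}=\eta$, $\lambda^{(m)}=\lambda$ and
\[
\lambda_{i+1}^{(k)}\le\lambda_i^{(k-1)}\le\lambda_i^{(k)},
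\]
so (T2) supplies the vectors $z_k$. Let $M=X_m-X_0$, which has trace $\tau_0$. It dominates $\sum_{l\le k}z_lz_l^\top$, a matrix of rank at most $k$. Hence
\[
\sum_{i>k}\lambda_i(M)\le\sum_{l>k}\norm{z_l}^2=\sum_i\bigl(\lambda_i-\lambda_i^{(k)}\bigr)=G_k(\lambda,\eta)\le\tau_k,
\]
and (T1) supplies $B_0$. For $W=\diag\lambda$ we obtain
\[
W=O\bigl(q\varphi(W)+B_0B_0^\top\bigr)O^\top=A\varphi(W)A^\top+BB^\top .
\]
By the uniqueness in Lemma \ref{lem:gramian}, $W$ is the Gramian. \qed

\subsection{Proof of Lemma \ref{lem:iso}}
Since $\hat g$ is a projection onto a convex cone, $\sum_i\omega_i(g_i-\hat g_i)y_i\le0$ for all $y\in\mathcal C$. Put $z_i=\lambda_i/w_i$ and take $y_i=-1/z_i$. With Cauchy--Schwarz this gives
\[
F(\lambda)=\sum_i\frac{\omega_ig_i}{z_i}\ge\sum_i\frac{\omega_i\hat g_i}{z_i}\ge\frac1{\tau_0}\Bigl(\sum_i\omega_i\sqrt{\hat g_i}\Bigr)^2 .
\]
On each of its level sets, $\hat g$ equals the $\omega$-weighted mean of $g$ \cite{BBBB}; in particular it is positive. So the feasible point in \eqref{eq:closed} makes both inequalities equalities. Uniqueness follows from strict convexity. \qed

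\subsection{Proof of Lemma \ref{lem:rearr}}
The first two assertions follow from the definition of $\nu$. For the third, put $S=\bigcup_i[\eta_i,\lambda_i]$ and $\tilde S=\bigcup_i[q_i\nu_i,\nu_i]$. In each union the intervals have disjoint interiors, so we must show that the lengths satisfy $|\tilde S|\le|S|$. For $y>0$ let
\[
H(y)=\int_{S\cap(y,\infty)}\frac{dx}x,
\]
and define $\tilde H$ from $\tilde S$ in the same way. By Tonelli's theorem, $\int_0^\infty H=|S|$ and $\int_0^\infty\tilde H=|\tilde S|$. It therefore suffices to prove $\tilde H\le H$.

Put $r_j=-\sum_{i\le j}\log q_i$. The product hypothesis says that $\sum_{i\le j}\log(\lambda_i/\eta_i)\ge r_j$. If $y\ge\eta_j$, then $H(y)\ge H(\lambda_j)+\log(\lambda_j/y)\ge r_{j-1}+\log(\lambda_j/y)$. If $y<\eta_j$, then $H(y)\ge H(\eta_j)\ge r_j$. Since $r_{j-1}=-\log w_j$, for every $j$ and $y$ we have
\[
H(y)\ge\min\Bigl\{\log\frac{\lambda_j}{w_jy},\ r_j\Bigr\}.
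\]
For $y\ge\nu_1$ we have $\tilde H(y)=0$. Otherwise choose $i$ with $\nu_{i+1}\le y<\nu_i$, where $\nu_{m+1}=0$, and choose $j\ge i$ with $\nu_i/w_i=\lambda_j/w_j$. As $r_i\le r_j$,
\[
\tilde H(y)=\min\Bigl\{\log\frac{\nu_i}{w_iy},\ r_i\Bigr\}\le H(y).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:hardy}}
Put $h=1-q$ and $\gamma=2/e$.

\emph{Case 1: $w_k\ge1/e$.} Since $\lambda$ is non-increasing with sum at most $1$, we have $\lambda_i\le1/i$. Convexity of $l\mapsto q^l$ gives $1-w_i\le h\sum_{l=1}^iw_l\le hi(1+w_i)/2$. So for $i\le k$,
\[
\gamma\frac{(1-w_i)^2}{\beta_i}\le\frac{i(1-w_i^2)}{ew_i}\le\frac{1-w_i^2}{\lambda_i},
\]
and the inequality holds term by term.

\emph{Case 2: $w_k<1/e$.} We first show that, for $2\le j\le k$,
\begin{equation}\label{eq:window}
\sum_{i=j}^k\Bigl(\frac1{\lambda_i}-\frac\gamma{\beta_i}\Bigr)\ge-\frac{1-\gamma}{h\beta_{j-1}} .
\end{equation}
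Let $X=1/(e\sqrt q\,\beta_k)$ and $x_i=\min\{1/\beta_i,X\}$. The $x_i$ are non-decreasing, and $\sum_{l=i}^k\lambda_l\le q^{i-1}=\sum_{l=i}^k\beta_l+q^k$. Summation by parts gives
\[
\sum_{i=j}^kx_i^2\lambda_i\le\sum_{i=j}^kx_i^2\beta_i+X^2q^k .
\]
Combining this with $1/\lambda_i\ge2x_i-x_i^2\lambda_i$, and then setting $l=k-i$, we find
\begin{align*}
\sum_{i=j}^k\Bigl(\frac1{\beta_i}-\frac1{\lambda_i}\Bigr)
&\le\sum_{i=j}^k\beta_i\Bigl(\frac1{\beta_i}-X\Bigr)_+^2+X^2q^k\\
&\le\frac1{h\beta_k}\Bigl[\sum_{l\ge0}hq^l\psi\bigl(q^{-l-1/2}\bigr)+e^{-2}\Bigr],
\end{align*}
where $\psi(z)=(1-z/e)_+^2$. The mean of $1/y$ over $[q^{l+1},q^l]$ is at most $q^{-l-1/2}$, because the logarithmic mean dominates the geometric mean. As $\psi$ is convex and non-increasing, Jensen's inequality bounds the bracket by
\[
\int_0^1\psi(1/y)\,dy+e^{-2}=1-\gamma .
\]
Since $1/(h\beta_k)=\sum_{i=j}^k1/\beta_i+1/(h\beta_{j-1})$, this proves \eqref{eq:window}.

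Now put $Z=\frac12\sum_{j=2}^k(w_{j-1}+w_j)$. Multiply \eqref{eq:window} by $w_{j-1}^2-w_j^2=\beta_{j-1}(w_{j-1}+w_j)$ and sum over $j$. This gives
\[
\sum_{i=1}^k(1-w_i^2)\Bigl(\frac1{\lambda_i}-\frac\gamma{\beta_i}\Bigr)\ge-\frac{2(1-\gamma)}hZ .
\]
We also have
\[
\gamma\sum_{i=1}^k\frac{(1-w_i^2)-(1-w_i)^2}{\beta_i}=\frac{2\gamma}h\sum_{i=2}^k(1-w_i)\ge\frac{2\gamma}h(k-1-Z).
\]
Adding the two, the left side of the asserted inequality exceeds its right side by at least $\frac2h(\gamma(k-1)-Z)$. Convexity of $l\mapsto q^l$ and $e<3$ give
\[
Z\le(k-1)\frac{1+w_k}2\le(k-1)\frac{1+1/e}2\le\gamma(k-1),
\]
which completes the proof. \qed

\end{document}
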